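# Follow-the-Regularized-Leader without Symmetry: Universality in Finite Dimension, Bootstrap Perturbations, and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the action and loss sets of an online linear optimization problem are centrally symmetric, Follow-the-Regularized-Leader (FTRL) with a suitable regularizer attains the minimax rate. Symmetry excludes every non-trivial problem with a rate faster than $\sqrt T$, and its removal was left open by Gatmiry, Schneider and Jegelka. We settle the question for arbitrary compact sets in $\mathbb R^d$. If $V_T$ is the minimax regret, some fixed regularizer has regret $O(d\log T)\,(V_T+1)$. Neither exponent in the factor $d\log T$ can be lowered, and no constant factor is possible even for three-dimensional problems with rate $\sqrt T$. We also give an algorithm that does not know the loss set, solves one linear optimization problem per round, and is optimal up to a factor $O(d\log^2(dT))$ for all loss sets simultaneously. Consequently, in any fixed dimension, i.i.d. sequences determine the adversarial minimax regret up to logarithmic factors.

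## 1 Introduction

Online linear optimization underlies much of online learning, including prediction with expert advice, online convex optimization and probability forecasting. Its most common algorithm is FTRL, which plays the action with the best cumulative performance after a penalty, the regularizer, is subtracted.

The reliance on FTRL is supported by *universality* theorems. Building on Sridharan and Tewari (2010), Srebro et al. (2011) showed that regularization attains the minimax rate up to logarithmic factors. Gatmiry et al. (2024) showed that FTRL attains the optimal coefficient of $\sqrt T$ up to a universal constant. These results assume centrally symmetric action and loss sets. Gatmiry et al. (2024, Section 1.1) pose the extension to general sets as an open direction.

The assumption is substantial. An adversary who may play both $z$ and $-z$ can toss a coin between them and force regret of order $\sqrt T$. Fast rates, such as those for curved action sets (Huang et al., 2017), therefore require an asymmetric loss set. Symmetrizing that set can raise the minimax regret from $\log T$ to $\sqrt T$, so the existing theorems do not exclude a polynomial gap between FTRL and the optimum, even in a fixed dimension.

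This paper determines how large the gap can be.

### 1.1 Contributions

First, we prove that in dimension $d$ some fixed regularizer is within a factor $O(d\log T)$ of the minimax regret, whatever the rate of the problem (Section 3). The regularizer need not be strongly convex. We show instead that each unstable round enlarges a convex body spanned by the data.

Second, we show that following the leader on randomly reweighted data is optimal up to a factor $O(d\log^2(dT))$, without knowledge of the loss set (Section 4). The same factor bounds the gap between adversarial and i.i.d. sequences.

Finally, we prove two lower bounds that hold for every fixed regularizer (Section 5). Table 1 summarizes the results.

| Algorithm | Problems | Regret divided by $V_T+1$ | Result |
|---|---|---|---|
| FTRL, best regularizer | all problems in $\mathbb R^d$ | $O(d\log T)$ | Theorem 3 |
| Bootstrapped leader | all problems in $\mathbb R^d$ | $O(d\log^2(dT))$ | Corollary 8 |
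| FTRL, any regularizer | a problem in $\mathbb R^d$ | $\Omega(d/\log d)$ | Theorem 9 |
| FTRL, any regularizer | a problem in $\mathbb R^3$ | $\Omega_\alpha((\log T)^{1-\alpha})$, any $\alpha\in(0,\frac12]$ | Theorem 10 |

*Table 1: Summary of the results. $V_T$ is the minimax regret.*

### 1.2 Notation and definitions

We work with gains, which are negated losses. For a compact convex set $\mathcal X\subset\mathbb R^d$, let $M(G)=\max_{x\in\mathcal X}\langle G,x\rangle$. This function is convex, positively homogeneous and subadditive. For a sequence $z_1,z_2,\dots$, we write $G_t=z_1+\dots+z_t$, with $G_0=0$. The subdifferential of a convex function $\Phi$ is $\partial\Phi$. The standard basis vectors are $e_k$, and $\mathbf 1$ is the all-ones vector.

## 2 Problem setting: online linear optimization

In round $t=1,\dots,T$, the learner selects $x_t\in\mathcal X$, observes $z_t\in\mathcal Z$, and gains $\langle z_t,x_t\rangle$. Its regret is
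$$R_T=M(G_T)-\sum_{t=1}^T\langle z_t,x_t\rangle .$$
The only assumption, in force throughout, fixes the scale.

**Assumption 1 (Bounded problem).** The sets $\mathcal X,\mathcal Z\subset\mathbb R^d$ are non-empty and compact, $\mathcal X$ is convex, and $|\langle z,x-x'\rangle|\le1$ for all $z\in\mathcal Z$ and $x,x'\in\mathcal X$.

The *minimax regret* is $V_T=U_T(0)$, where $U_0=M$ and
$$U_{k+1}(G)=\min_{x\in\mathcal X}\max_{z\in\mathcal Z}\,[U_k(G+z)-\langle z,x\rangle].$$
Each $U_k$ is finite and convex, because partial minimization preserves joint convexity. Hence an optimal algorithm exists, and replacing $\mathcal Z$ by its convex hull leaves $V_T$ unchanged.

Following Abernethy et al. (2009), we also consider the *i.i.d. value*
$$W_T=\max_{1\le t\le T}\ \sup_P\ \big\{\mathbb E\,M(z_1+\dots+z_t)-t\,M(\mathbb E z_1)\big\},$$
where $z_1,\dots,z_t$ are drawn independently from a distribution $P$ on $\mathcal Z$.

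**Lemma 1 (Shorter horizons).** An algorithm with regret at most $F$ on all sequences of length $T$ has regret at most $F$ on all shorter sequences. Moreover, $0\le W_T\le V_T$.

*Proof.* Extend $z_1,\dots,z_t$ by independent uniform draws from these $t$ vectors. In each new round, a maximizer of $\langle G_t,\cdot\rangle$ gains $M(G_t)/t$ in expectation, and the learner gains no more. Thus $R_t\le\mathbb E R_T\le F$. Against i.i.d. gains, any learner earns at most $M(\mathbb Ez_1)$ per round in expectation, so $W_T\le V_T$. Jensen's inequality gives $W_T\ge0$. ∎

Given a proper function $r:\mathcal X\to\mathbb R\cup\{+\infty\}$, FTRL plays
$$x_t\in\operatorname*{argmax}_{x\in\mathcal X}\ \langle G_{t-1},x\rangle-r(x).\tag{1}$$
We require only that these maximizers exist. The regularizer may be non-convex and may depend on $\mathcal X$, $\mathcal Z$ and $T$, but it is fixed during play. Let $F_T$ be the infimum, over regularizers and tie-breaking rules, of the worst-case regret of (1).

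### 2.1 Regret decomposition

The *potential* of $r$ is the finite convex function $\Phi(G)=\sup_{x\in\mathcal X}\,[\langle G,x\rangle-r(x)]$. The iterates (1) satisfy $x_t\in\partial\Phi(G_{t-1})$.

**Lemma 2 (Regret decomposition).** Let $D_t=\Phi(G_t)-\Phi(G_{t-1})-\langle z_t,x_t\rangle$. Then
$$R_T=\big[M(G_T)-\Phi(G_T)+\Phi(0)\big]+\sum_{t=1}^TD_t,$$
and the bracket and every $D_t$ are non-negative.

*Proof.* The identity follows by telescoping. The signs follow from $\Phi(G)\le M(G)+\Phi(0)$ and the subgradient inequality. ∎

This is the potential form of the FTRL analysis (Abernethy et al., 2014). Joulani et al. (2017) give its primal counterpart, which separates the forward regret from the stability terms without assuming strong convexity. Gofer and Mansour (2016) used the non-negativity of such terms to prove lower bounds.

Suppose that FTRL has worst-case regret $F$ at horizon $T$, and shift $r$ so that $\Phi(0)=0$. By Lemmas 1 and 2, every sequence of length $t\le T$ satisfies
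$$M(G_t)-F\le\Phi(G_t)\le M(G_t),\qquad\sum_{s\le t}D_s\le F.\tag{2}$$

## 3 A near-optimal regularizer for every problem

**Theorem 3 (Universality of FTRL).** For every $\mathcal X$, $\mathcal Z$ and $T$, there is a convex regularizer $r:\mathcal X\to[-V_T,0]$ such that FTRL, with any tie-breaking rule, satisfies
$$R_T\le2V_T+(3V_T+2)\,d\ln(T+1).$$

The proof combines two lemmas.

### 3.1 A time-independent potential

The first lemma, proved in Appendix A, uses the value of a game in which the adversary may stop at will but pays for each round. Value functions are standard potentials (Rakhlin et al., 2012; Foster et al., 2018).

**Lemma 4.** Let $\epsilon=V_T/T$. There is a convex function $\Phi$ with $M\le\Phi\le M+V_T$ such that, for every $G\in\mathbb R^d$, some $\hat x\in\mathcal X$ satisfies
$$\Phi(G+z)-\Phi(G)\le\langle z,\hat x\rangle+\epsilon\qquad\text{for all }z\in\mathcal Z.\tag{3}$$

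**Remark 1.** If $\mathcal Z=-\mathcal Z$, adding (3) for $z$ and $-z$ gives $D_t\le2\epsilon$, and FTRL is optimal up to a constant. Without symmetry, $\hat x$ can be much better than the subgradient that FTRL plays, and a single $D_t$ can be of order one. The stability terms must then be controlled collectively.

### 3.2 A volume bound

Bounds of the following type appear in work on $\ell_1$ eluder dimension (Liu et al., 2022) and online sensitivities (Woodruff and Yasuda, 2023). We give a direct proof.

**Lemma 5.** Let $z_1,\dots,z_T,v_1,\dots,v_T\in\mathbb R^d$. Suppose that $|\langle v_t,z_s\rangle|\le1$ for all $s,t$, and that $\sum_{s<t}|\langle v_t,z_s\rangle|\le b$ for all $t$. Then
$$\sum_{t=1}^T|\langle v_t,z_t\rangle|\le(b+2)\,d\ln(T+1).$$

*Proof.* Measure volumes in the span of the $z_s$, which we may assume is non-zero. Let
$$K_0=\operatorname{conv}\{\pm z_1,\dots,\pm z_T\},\qquad K_t=K_{t-1}+[-z_t,z_t],\qquad a_t=|\langle v_t,z_t\rangle|.$$
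Every $y\in K_{t-1}$ satisfies $|\langle v_t,y\rangle|\le1+b$. Thus, if a line parallel to $z_t\neq 0$ meets $K_{t-1}$ in a segment of length $\ell\|z_t\|$, then $\ell a_t\le2(1+b)$. The same line meets $K_t$ in a segment of length $(\ell+2)\|z_t\|$. By Fubini's theorem,
$$\ln\frac{\operatorname{vol}K_t}{\operatorname{vol}K_{t-1}}\ge\ln\Big(1+\frac{a_t}{1+b}\Big)\ge\frac{a_t}{2+b}.$$
This also holds when $z_t=0$. Sum over $t$ and use $K_T\subset(T+1)K_0$. ∎

### 3.3 Analysis of FTRL

*Proof of Theorem 3.* Take $\Phi$ from Lemma 4, and let $r$ be its convex conjugate. Since $M\le\Phi\le M+V_T$, the function $r$ takes values in $[-V_T,0]$ on $\mathcal X$ and is infinite elsewhere. By biconjugacy, its potential is $\Phi$.

Let $\hat x_t$ satisfy (3) at $G_{t-1}$, and put $v_t=\hat x_t-x_t$. For every $z\in\mathcal Z$,
$$\langle z,x_t\rangle\le\Phi(G_{t-1}+z)-\Phi(G_{t-1})\le\langle z,\hat x_t\rangle+\epsilon.$$
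Therefore
$$D_t\le\langle v_t,z_t\rangle+\epsilon,\qquad\langle v_t,z\rangle\ge-\epsilon\quad\text{for all }z\in\mathcal Z.\tag{4}$$

On the past data, however, $\hat x_t$ cannot be much better than $x_t$:
$$\langle G_{t-1},\hat x_t\rangle\le M(G_{t-1})\le\Phi(G_{t-1})\le\Phi(0)+\langle G_{t-1},x_t\rangle.$$
Thus $\sum_{s<t}\langle v_t,z_s\rangle\le V_T$. By (4), each summand is at least $-\epsilon$, so
$$\sum_{s<t}|\langle v_t,z_s\rangle|\le V_T+2\epsilon T=3V_T.$$

Lemma 5 applies with $b=3V_T$. With (4), it gives $\sum_tD_t\le V_T+(3V_T+2)\,d\ln(T+1)$. The bracket in Lemma 2 is at most $\Phi(0)\le V_T$. ∎

## 4 Adapting to an unknown gain set

The regularizer above depends on $\mathcal Z$, and we do not claim that it is efficiently computable. A data-dependent perturbation removes both drawbacks at the price of one more logarithm.

Rescale $\mathcal X$ and $\mathcal Z$ inversely so that $\mathcal X$ has Euclidean diameter at most one. Define
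$$\sigma^2=\frac1{32\ln(T+1)},\qquad A_t=\frac1dI+\sum_{s\le t}z_sz_s^\top.$$
In round $t$, the *bootstrapped leader* draws a fresh $\xi_{t-1}\sim\mathcal N(0,\sigma^2A_{t-1})$ and plays
$$x_t\in\operatorname*{argmax}_{x\in\mathcal X}\ \langle G_{t-1}+\xi_{t-1},x\rangle.\tag{5}$$
Apart from a small isotropic term, this gives each past observation an independent $\mathcal N(1,\sigma^2)$ weight. It is a form of Follow-the-Perturbed-Leader (Kalai and Vempala, 2005), related to the dropout perturbations of van Erven et al. (2014).

Its regret depends on how much the leader profits from random reweighting. With independent uniform signs $\chi_s$, let
$$\Delta=\max_{0\le t<T}\Big\{\mathbb E\,M\Big(G_t+\frac12\sum_{s\le t}\chi_sz_s\Big)-M(G_t)\Big\}.$$
The next two statements are proved in Appendix B.

**Theorem 6.** For every sequence with $\|z_t\|_2\le\kappa$, algorithm (5) satisfies
$$\mathbb ER_T\le1+64\,d\,(\Delta+1)\ln(T+1)\ln(1+\kappa^2T).$$

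**Lemma 7.** Every sequence in $\mathcal Z$ has $\Delta\le2W_T$.

**Corollary 8.** After a change of coordinates depending only on $\mathcal X$, algorithm (5) satisfies, for every $\mathcal Z$,
$$W_T\le V_T\le\sup_{z_1,\dots,z_T\in\mathcal Z}\mathbb ER_T\le1+64\,d\,(2W_T+1)\ln^2(1+dT).$$

*Proof.* Translate $\mathcal X$ to contain the origin, and project the gains onto its span. This changes neither the regret nor $W_T$. By John's theorem, in suitable coordinates the symmetric body $\mathcal X-\mathcal X$ lies between the centered balls of radii $1/\sqrt d$ and $1$. Assumption 1 then allows $\kappa=\sqrt d$, and Theorem 6 and Lemma 7 give the last inequality. The middle one holds because playing $\mathbb Ex_t$ is a deterministic algorithm with regret $\mathbb ER_T$. The first is Lemma 1. ∎

**Remark 2.** Since the noise is fresh in each round, the bound of Corollary 8 also holds against adaptive adversaries.

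## 5 Lower bounds for every regularizer

### 5.1 Dependence on the dimension

**Theorem 9.** Let $d\ge4$ and $\mathcal Z=\{z\in\mathbb R^d:z\ge0,\ \|z\|_1\le1\}$. There is a centrally symmetric $\mathcal X$ satisfying Assumption 1 such that, for all $T\ge(16d)^4$,
$$V_T\le14\ln(2d)\ln T,\qquad F_T\ge\frac d{70}\ln T.$$

The proof is in Appendix C. The adversary doubles the coordinates of $G_t$ one at a time. Almost every doubling moves the leader by a constant amount, and FTRL pays a constant for lagging behind, whatever its regularizer. A better learner anticipates the movement, using the fact that coordinates can only increase.

### 5.2 Dependence on the horizon

**Theorem 10.** Let $\alpha\in(0,\frac12]$, let $L$ be a positive integer, and put $\rho=4^{-\alpha L}$. There are convex sets $\mathcal X,\mathcal Z\subset\mathbb R^3$ satisfying Assumption 1 such that, for all $T\ge32L4^L$,
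$$V_T+1\le C_\alpha\,\rho T^\alpha,\qquad F_T\ge c\,L^{1-\alpha}\rho T^\alpha.$$
Here $c>0$ is universal and $C_\alpha$ depends only on $\alpha$.

The proof is in Appendix D. The problem has $L$ scales. FTRL pays at each of them, while the optimal learner pays only once.

**Corollary 11.** Let $\Gamma(d,T)$ be the supremum of $F_T/(V_T+1)$ over all problems in $\mathbb R^d$. For every $\alpha\in(0,\frac12]$ there is $c_\alpha>0$ such that, for $d\ge4$ and $T\ge(16d)^4$,
$$c_\alpha\max\Big\{\frac d{\ln d},\,(\ln T)^{1-\alpha}\Big\}\le\Gamma(d,T)\le6d\ln(T+1).$$

*Proof.* Combine Theorems 3, 9 and 10, taking the largest $L$ with $32L4^L\le T$. ∎

## 6 Discussion

### 6.1 Comparison to Srebro et al. (2011) and Gatmiry et al. (2024)

These works obtain a uniformly convex regularizer from martingale inequalities and bound each stability term separately. Their guarantees are dimension-free, and so are stronger than Theorem 3 on symmetric problems. Theorem 9 shows that such guarantees cannot survive the removal of symmetry from the gain set alone.

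Gatmiry et al. measure performance by the coefficient of $\sqrt T$ as $T\to\infty$. With $\alpha=\frac12$, Theorem 10 gives a fixed three-dimensional problem on which the coefficient of every regularizer exceeds the optimal one by a factor $\Omega(\sqrt L)$. Since $L$ is arbitrary, their constant-factor theorem does not extend to general sets, even if the constant may depend on $d$. Theorem 3 gives the form in which universality does extend.

### 6.2 Comparison to other analyses of the minimax regret

Abernethy et al. (2009) express $V_T$ as a supremum over dependent stochastic processes, and show that i.i.d. adversaries can lose a logarithmic factor. Corollary 8 shows that in a fixed dimension they never lose more than a factor $O(\log^2T)$ in $V_T+1$.

Relaxation methods (Rakhlin et al., 2012) play the point $\hat x$ of (3), which requires a min-max computation over a known $\mathcal Z$. In our proof this point appears only in the analysis.

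When $\mathcal Z$ is the standard basis, our setting describes forecasting under a bounded proper loss. Near-optimal regret for all such losses is the subject of a recent preprint (arXiv:2612.25866), and we claim no priority for that special case of Corollary 8.

## 7 Conclusion and future work

Without symmetry, FTRL remains universal in finite dimension up to a factor $O(d\log T)$, and both exponents are optimal. Our two lower bounds use different problems, so it remains open whether the product $d\log T$ is necessary. They apply to regularizers that are fixed during play. We do not know the best factor for algorithms that adapt to the data without knowing $\mathcal Z$.

## Appendix A. Proof of Lemma 4

Let $\Phi_0=M$ and
$$\Phi_{k+1}(G)=\max\Big\{M(G),\ \min_{x\in\mathcal X}\max_{z\in\mathcal Z}\,[\Phi_k(G+z)-\langle z,x\rangle]-\epsilon\Big\}.$$
By induction, each $\Phi_k$ is finite and convex, $\Phi_{k+1}\ge\Phi_k$, and $\Phi_k(G+H)\le\Phi_k(G)+M(H)$ for all $G,H$.

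We claim that $\Phi_k(0)\le V_T$. Consider the learner that restarts an optimal algorithm every $T$ rounds. By Lemma 1 and the subadditivity of $M$, its regret after any number $\tau$ of rounds is at most
$$V_T\lceil\tau/T\rceil\le V_T+\epsilon\tau.$$
Against this learner, track the quantity
$$\Phi_{k-t}(G_t)-\sum_{s\le t}\langle z_s,x_s\rangle-\epsilon t.$$
As long as $\Phi_{k-t}(G_t)>M(G_t)$, the recursion lets the adversary choose $z_{t+1}$ so that this quantity does not decrease. At the first time $\tau\le k$ with $\Phi_{k-\tau}(G_\tau)=M(G_\tau)$, it equals $R_\tau-\epsilon\tau\le V_T$. This proves the claim.

Thus $M\le\Phi_k\le M+V_T$, and $\Phi=\lim_k\Phi_k$ is convex and obeys the same bounds. Fix $G$. For each $k$, some $\hat x^{(k)}\in\mathcal X$ satisfies
$$\Phi_k(G+z)-\langle z,\hat x^{(k)}\rangle-\epsilon\le\Phi_{k+1}(G)\le\Phi(G)\qquad\text{for all }z\in\mathcal Z.$$
Any limit point of $(\hat x^{(k)})$ satisfies (3). ∎

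## Appendix B. Proofs for Section 4

**Proof of Theorem 6.** Let $\Psi_t(G)=\mathbb E\,M(G+\xi_t)$. This function is smooth and convex, its gradients lie in $\mathcal X$, and $\mathbb Ex_t=\nabla\Psi_{t-1}(G_{t-1})$. We will use that every symmetric random vector $Y$ satisfies
$$\mathbb E\,M(Y)=\tfrac12\,\mathbb E\max_{x,x'\in\mathcal X}\langle Y,x-x'\rangle.\tag{6}$$
In particular, $\Psi_0(0)\le\sigma/2\le1$.

*Step 1: decomposition.* Define
$$\varphi_t(w)=\Psi_{t-1}(G_{t-1}+wz_t)-\Psi_{t-1}(G_{t-1})-w\langle z_t,\mathbb Ex_t\rangle.$$
Then $\varphi_t(0)=\varphi_t'(0)=0$ and $\varphi_t(w)\le|w|$. For $w\sim\mathcal N(1,\sigma^2)$, we have $\Psi_t(G_t)=\mathbb E\Psi_{t-1}(G_{t-1}+wz_t)$. Telescoping and using $M\le\Psi_T$ gives
$$\mathbb ER_T\le1+\sum_{t=1}^T\mathbb E\varphi_t(w).\tag{7}$$

*Step 2: the size of the perturbation.* We show that
$$\mathbb E\,M(G_{t-1}+2\xi_{t-1})-M(G_{t-1})\le\Delta+1.\tag{8}$$
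In distribution, $2\xi_{t-1}=2\xi_0+\sum_{s<t}2\sigma\gamma_sz_s$, with independent standard normal $\gamma_s$. Let $b_s$ be $2\sigma\gamma_s$ clipped to $[-\frac12,\frac12]$. Given the $b_s$, draw independent signs with $\mathbb P(\chi_s=1\mid b_s)=\frac12+b_s$. These signs are uniform and $\mathbb E[\chi_s/2\mid b_s]=b_s$. By Jensen's inequality,
$$\mathbb E\,M\Big(G_{t-1}+\sum_{s<t}b_sz_s\Big)\le M(G_{t-1})+\Delta.$$
Moreover,
$$\mathbb E|2\sigma\gamma_s-b_s|\le2\sigma e^{-1/(32\sigma^2)}=\frac{2\sigma}{T+1}.$$
By subadditivity and (6), the clipping errors add at most $\sigma$ in total, and so does $2\xi_0$. Since $2\sigma\le1$, (8) follows.

*Step 3: curvature.* Fix $w\in\mathbb R$, and set $y=G_{t-1}+wz_t$ and $H=\nabla^2\Psi_{t-1}(y)\succeq0$. The function $J(a)=\mathbb E\,M(y+a\xi_{t-1})$ is convex and even. The heat equation gives $J'(1)=\sigma^2\operatorname{tr}(A_{t-1}H)$. Hence
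$$\sigma^2\operatorname{tr}(A_{t-1}H)\le J(2)-J(1)\le J(2)-J(0)\le\Delta+1+|w|.$$
The last step uses (8) and the fact that $\langle wz_t,\cdot\rangle$ varies by at most $|w|$ on $\mathcal X$. With $\ell_t=z_t^\top A_{t-1}^{-1}z_t$, we obtain
$$\varphi_t''(w)=z_t^\top Hz_t\le\ell_t\operatorname{tr}(A_{t-1}H)\le\frac{\ell_t}{\sigma^2}(\Delta+1+|w|).$$

*Step 4: summation.* Since $\sigma^2<0.05$, the variable $w\sim\mathcal N(1,\sigma^2)$ satisfies $\mathbb E[w^2/2+|w|^3/6]\le1$ and $\mathbb E|w|\le\sigma^{-2}$. Integrating the last display twice, and also using $\varphi_t(w)\le|w|$, gives
$$\mathbb E\varphi_t(w)\le\frac{\Delta+1}{\sigma^2}\min\{1,\ell_t\}.$$
Finally, the standard determinant argument gives
$$\sum_t\min\{1,\ell_t\}\le2\sum_t\ln(1+\ell_t)=2\ln\frac{\det A_T}{\det A_0}\le2d\ln(1+\kappa^2T).$$
Substitute these two bounds in (7). ∎

**Proof of Lemma 7.** Fix $1\le t<T$, and let $N_1,\dots,N_t$ be independent Poisson variables with mean one. Set $\chi_s=-1$ if $N_s=0$ and $\chi_s=1$ if $N_s\ge2$. If $N_s=1$, randomize so that $\chi_s$ is uniform overall. Then $\mathbb E[N_s-1\mid\chi_s]=(2/e)\chi_s$.

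The function $a\mapsto\mathbb E\,M(G_t+a\sum_s\chi_sz_s)$ is convex and even, and $\frac12\le2/e$. Together with Jensen's inequality, this gives
$$\mathbb E\,M\Big(G_t+\frac12\sum_s\chi_sz_s\Big)\le\mathbb E\,M\Big(\sum_sN_sz_s\Big).$$

The last sum is distributed as a sum of $\tau$ independent uniform draws from $z_1,\dots,z_t$, where $\tau$ is an independent Poisson variable with mean $t$. Split the draws into $\lceil\tau/T\rceil$ blocks of length at most $T$. By subadditivity, the right-hand side is at most
$$\mathbb E\big[\tau M(G_t/t)+\lceil\tau/T\rceil W_T\big]\le M(G_t)+2W_T.\qquad∎$$

## Appendix C. Proof of Theorem 9

Let $B$ be the $(2d-1)\times d$ matrix with rows $e_k-e_{k+1}$ for $k<d$ and $e_k/4$ for $k\le d$. Let $p=4\ln(2d)$, let $p'$ be its conjugate exponent, and take
$$\mathcal X=\{B^\top\theta:\|\theta\|_{p'}\le1\},\qquad\text{so that}\qquad M(G)=\|BG\|_p.$$
On $\mathbb R^{2d-1}$ we have $\|\cdot\|_\infty\le\|\cdot\|_p\le e^{1/4}\|\cdot\|_\infty$. Also, $\|Bz\|_\infty\le1$ on $\mathcal Z$. Hence $\mathcal X/3$ satisfies Assumption 1. We analyze $\mathcal X$ and divide both bounds by three at the end.

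**Upper bound on $V_T$.** Let $N_t=\|B(G_t+32p\mathbf 1)\|_p$, so that $N_t\ge8p$. In round $t$, write $y=B(G_{t-1}+32p\mathbf 1)$ and $N=N_{t-1}$, and define
$$\theta_i=\operatorname{sgn}(y_i)\Big(\frac{|y_i|}N\Big)^{p-1},\qquad\omega_i=\Big(\frac{|y_i|+1}N\Big)^{p-2},\qquad u_k=\sum_i|B_{ik}|\,\omega_i.$$
Then $B^\top\theta\in\mathcal X$. By Hölder's inequality,
$$\sum_i\omega_i\le(2d)^{2/p}\,(1+e^{1/4}/N)^{p}\le2.$$
Thus $\|u\|_1\le4$, and the rows $e_k/4$ show that $u/16\in\mathcal X$. The learner plays the convex combination
$$x_t=\frac{N\,B^\top\theta+8p\,(u/16)}{N+8p}.$$

Let $h=Bz_t$. Since $|h_i|\le1$ and $z_t\ge0$, we have $\sum_i\omega_ih_i^2\le\langle u,z_t\rangle$. Taylor's theorem, applied to each $|y_i+h_i|^p$, gives
$$\frac{N_t^p-N^p}{pN^{p-1}}\le\langle B^\top\theta,z_t\rangle+\frac p{2N}\langle u,z_t\rangle=\frac{N+8p}N\langle z_t,x_t\rangle.$$

Let $\psi(N)=N-8p\ln(N+8p)$. As a function of $N^p$, it has the decreasing derivative $N^{2-p}/(p(N+8p))$, so it is concave in $N^p$. The last display therefore implies $\psi(N_t)-\psi(N_{t-1})\le\langle z_t,x_t\rangle$.

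We have $M(G_T)\le N_T+N_0$, $N_0\le8pe^{1/4}$ and $N_T\le N_0+e^{1/4}T$. Summing over the rounds gives
$$R_T\le2N_0+8p\ln\frac{N_T+8p}{N_0+8p}\le21p+8p\ln T\le40\ln(2d)\ln T.$$

**Lower bound on $F_T$.** Consider FTRL with worst-case regret $F$, normalized as in (2). We show that $F\ge\frac d{32}\log_2T$. This is immediate if $10F+5>\sqrt T$, so assume otherwise.

The adversary first reaches $G=\mathbf 1$ in $d$ rounds. For $n=1,2,4,\dots$, it then performs a *sweep* from $n\mathbf 1$ to $2n\mathbf 1$, raising coordinates $1,\dots,d$ in order. Each coordinate is raised by one of two schedules:

- $n$ unit steps;
- a half step, then $n-1$ unit steps, then a half step.

All sweeps with $n\le T/(4d)$ fit within $T$ rounds. At least $\frac14\log_2T$ of them have $n\ge\sqrt T$.

Fix such a sweep and a coordinate $2\le k\le d-1$. Let $G$ be the state before coordinate $k$ is raised. Put $f(s)=\Phi(G+se_k)$, with right derivative $f'$.

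At $s=0$ and at $s=n-\frac12$, two adjacent coordinates differ by at least $n-\frac12$. At $s=n/2$, all entries of $B(G+se_k)$ have magnitude at most $n/2$. These states are reachable within $T$ rounds, so (2) gives
$$\min\{f(0),\,f(n-\tfrac12)\}\ge n-\tfrac12-F\ge0.9n,\qquad f(n/2)\le e^{1/4}n/2\le0.65n.$$
By convexity, $f'(0)\le-\frac12$ and $f'(n-\frac12)\ge\frac12$.

Whatever subgradient FTRL plays, a unit step from position $s$ contributes
$$D_t\ge f(s+1)-f(s)-f'(s)\ge\tfrac12\big(f'(s+\tfrac12)-f'(s)\big).$$
Between them, the two schedules take unit steps from $s=0,\frac12,1,\dots,n-1$. The corresponding lower bounds telescope to at least $\frac12$. Hence one of the schedules contributes at least $\frac14$, and the adversary uses it.

Summing over coordinates and sweeps, (2) yields
$$F\ge\frac{d-2}{16}\log_2T\ge\frac d{32}\log_2T.\qquad∎$$

## Appendix D. Proof of Theorem 10

Let $\beta=2(1-\alpha)\in[1,2)$, and let $q\in(2,\infty]$ be its conjugate exponent. For $a\in[-1,1]$ and $m\in[\rho,1]$, define
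$$h(a)=\frac{|a|^q}q,\qquad g(m)=\frac\alpha{1-\alpha}\,\rho\,\Big(\frac m\rho\Big)^{1-1/\alpha}\in[0,\rho],$$
with $h=0$ if $q=\infty$. Let $\mathcal X$ be the convex hull of the points
$$\big(ma,\ -m(2+h(a)),\ -g(m)\big).$$
There are two kinds of rounds.

- A *noise round* has $z=(\theta,1,0)$ with $|\theta|\le1$. The action $(m,a)$ loses $m\,\ell_\theta(a)$, where $\ell_\theta(a)=2-\theta a+h(a)\in[1,4]$.
- A *clock round* has $z=(0,0,1)$. The action $(m,a)$ loses $g(m)$.

Taking the convex hull of these gain vectors preserves $V_T$ and can only increase $F_T$. Dividing $\mathcal X$ by four ensures Assumption 1 and changes only the constants.

For $S>0$, the function $mS+ng(m)$ is minimized at $m=[\rho(n/S)^\alpha]$, where the brackets denote clipping to $[\rho,1]$. For $S=0$ we take the minimizer $m=1$.

**Upper bound on $V_T$.** We learn $a$ and $m$ separately, as in the reduction of Cutkosky and Orabona (2018).

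For $a$, run projected gradient descent on the functions $\ell_\theta$, with step size $j^{\alpha-1}$ in the $j$-th noise round. Note that $|\ell_\theta'|\le2$ and $j^{1-\alpha}-(j-1)^{1-\alpha}\le j^{-\alpha}$. If $q<\infty$, then $\ell_\theta$ exceeds its tangent at $a$ by at least $c_q|a^*-a|^q$ at any point $a^*$, for a constant $c_q>0$. The usual analysis bounds the regret against $a^*$ after $s$ noise rounds by
$$\sum_{j\le s}\Big(\tfrac12j^{-\alpha}|a_j-a^*|^2-c_q|a_j-a^*|^q+2j^{\alpha-1}\Big)=O_\alpha(s^\alpha).$$
Indeed, maximizing over $|a_j-a^*|$ shows that each summand is $O_\alpha(j^{\alpha-1})$, because $\alpha q/(q-2)=1-\alpha$. If $q=\infty$, then $\alpha=\frac12$, and the same bound holds without the negative term.

For $m$, follow the leader on the realized losses. That is, play $m_t=[\rho(n/S)^\alpha]$, where $n$ counts the past clock rounds and $S$ is the sum of the past values $\ell_\theta(a_j)$. By the be-the-leader inequality, the regret against any fixed $m$ is at most the sum over rounds of the loss of $m_t$ minus the loss of $m_{t+1}$. These terms are bounded as follows.

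- The first round of each kind contributes at most $4$.
- In noise round $j+1$, we have $S\ge j$. Hence $m_t\le\rho(T/j)^\alpha$ and $m_{t+1}\ge(1-4/j)m_t$, so the term is at most $16\rho T^\alpha j^{-1-\alpha}$.
- In clock round $j+1$, we have $m_{t+1}\le(1+1/j)^\alpha m_t$. Hence $g(m_{t+1})\ge(1-1/j)g(m_t)$, so the term is at most $\rho/j$.

Since $\rho T^\alpha\ge1$, the total is $O_\alpha(\rho T^\alpha)$.

Let $(m^*,a^*)$ be the best action in hindsight. The overall regret is the regret of the second learner against $m^*$, plus $m^*$ times the regret of the first against $a^*$. If there are $s\ge1$ noise rounds, then $m^*\le\rho(T/s)^\alpha$. It follows that $V_T+1=O_\alpha(\rho T^\alpha)$.

**Lower bound on $F_T$.** Put
$$n=\lfloor T/2\rfloor,\qquad S_0=\lfloor4^{-L}n\rfloor\ge16L,\qquad\lambda=\rho n^\alpha L^{1-\alpha}/16.$$
Consider FTRL with worst-case regret $F$, normalized as in (2). We show that $F\ge\lambda/12$, and may therefore assume $F\le\lambda$.

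The adversary plays $n$ clock rounds, followed by $S_0$ noise rounds with $\theta=0$. From then on, the state has the form $(u,s,n)$. There is one phase for each $S=S_0,4S_0,\dots,4^{L-1}S_0$, which takes $s$ from $S$ to $4S$. Let $w=\lceil\sqrt{LS}\,\rceil$, so that $w^2\le4LS$ and $2w\le S$. The phase has two parts.

1. Draw $u_0$ uniformly from $\{-w,\dots,w\}$, and steer $u$ to $u_0$ in $S$ noise rounds.
2. Play $S$ pairs of noise rounds. Each pair consists of a uniform random sign $\theta$ followed by $-\theta$.

The total length is at most $2n\le T$.

Consider a pair that starts at $(u_0,s-1,n)$, and write $f=\Phi(\cdot,s,n)$. The best action at $(0,s,n)$ has $a=0$ and
$$m=[\rho(n/2s)^\alpha]\ge\rho(n/8S)^\alpha.$$
Keeping this $m$ and optimizing $a$ gives
$$M(\pm w,s,n)-M(0,s,n)\ge\frac{m\,w^\beta s^{1-\beta}}\beta\ge\rho\Big(\frac n{8S}\Big)^\alpha\frac{(LS)^{\beta/2}(4S)^{1-\beta}}\beta\ge2\lambda.$$
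These states are reachable, so (2) implies $f(\pm w)-f(0)\ge\lambda$.

Let $t$ be the first round of the pair. The subgradient inequality gives $\Phi(u_0,s-1,n)+\langle e_2,x_t\rangle\le f(u_0)$. Averaging over the random sign,
$$\mathbb E[D_t\mid u_0]\ge\tfrac12\big(f(u_0+1)+f(u_0-1)-2f(u_0)\big).$$
The second differences telescope when we average over $u_0$. By convexity,
$$\mathbb ED_t\ge\frac{f(w+1)-f(w)+f(-w-1)-f(-w)}{2(2w+1)}\ge\frac\lambda{w(2w+1)}\ge\frac\lambda{12LS}.$$

There are $S$ pairs in each of the $L$ phases, and all other terms $D_t$ are non-negative. Hence $\mathbb E\sum_tD_t\ge\lambda/12$, and (2) gives $F\ge\lambda/12$. ∎
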